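\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathcal K}
\newcommand{\En}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\LARGE\bf Periodogram distances, additive energy\\[1mm] and the arithmetic of unequal sample sizes}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Two short memory Gaussian linear processes are observed at $n_1\le n_2$ times, where $n_2/n_1\to Q<\infty$. Each innovation of the shorter series has correlation $\rho$ with one innovation of the longer series, selected by a strictly increasing map, the clock. We ask what distances between the two periodograms retain of this map. For clocks that keep a constant offset for only $o(n_1)$ steps, we prove a central limit theorem for nonlinear functionals of the two periodograms. Its variance counts additive relations in the graph of the clock. If the spectral densities are equal and positive, $0<|\rho|<1$, and constant offsets last $o(\sqrt{n_1})$ steps, then a centred symmetric homogeneous distance has the same limit law as for independent series if and only if the normalized additive energy of the graph tends to zero. For the clock of Preu{\ss} and Hildebrandt, a shift of $\lfloor tn_2/n_1\rfloor$, this energy tends to $4/9$ when $Q$ is irrational, while at $Q=a/b$ it depends on the integer $bn_2-an_1$. Consequently their statistic need not have a limit law under their assumptions. It can also be inconsistent when the sample sizes differ by two. We give the corrected bias and variance, and a corrected test for $n_2-n_1\to\infty$.
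\end{abstract}

\section{Introduction}

A simple way to compare two stationary time series is to evaluate both periodograms on one grid and add up a discrepancy between the ordinates. No bandwidth is needed, and the resulting distances serve for testing as well as for clustering [see \citet{CD} for periodogram ratios and \citet{DKV} for an $L_2$ distance]. Distances for different sample sizes $n_1\le n_2$ were compared by \citet{CCP} and analysed by \citet{JP}. Recently \citet{NKE} constructed a minimax rate optimal test for Gaussian series of different lengths.

If the two series are dependent, one also has to say which of their time points belong together. \citet{PH} let the innovation of the first series at time $t$ have correlation $\rho$ with the innovation of the second at time $\lfloor tn_2/n_1\rfloor$, up to a constant shift. They estimate
\[
D^2=\frac1{4\pi}\int_{-\pi}^{\pi}(f_1(\lambda)-f_2(\lambda))^2\,d\lambda ,
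\]
where $f_1,f_2$ are the spectral densities. Their main theorem states that the estimator has the same normal limit as for equal sample sizes whenever $n_2/n_1$ converges to a finite $Q$.

We call a strictly increasing matching $t\mapsto\tau(t)$ of time points a \emph{clock}. Periodic calendars and irregular holidays give further examples. This paper asks which features of the clock survive in the limit law of a periodogram distance, and in particular whether the law depends on the sample sizes only through $Q$. We know of no earlier treatment of this question. Throughout we consider Gaussian linear processes with short memory and $Q<\infty$.

The decisive quantity is the \emph{additive energy} of the clock. This is the proportion of solutions of $t_1+t_2\equiv t_3+t_4$ modulo $n_1$ that also satisfy $\tau(t_1)+\tau(t_2)\equiv\tau(t_3)+\tau(t_4)$. Theorem \ref{clt} expresses the asymptotic variance of a nonlinear functional of the two periodograms through counts of this kind, provided that $\tau(t)-t$ is constant only on stretches of length $o(n_1)$. Suppose that these stretches have length $o(\sqrt{n_1})$, that $f_1=f_2>0$ and that $0<|\rho|<1$. Theorem \ref{criterion} then shows that the limit law of a centred symmetric homogeneous distance ignores the dependence exactly when the energy tends to zero.

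For the clock of \citet{PH} we find all limit points of the energy [Theorem \ref{beatty}]. The limit is $4/9$ for irrational $Q$. If $Q=a/b$ in lowest terms, $b\ge2$, and $d=bn_2-an_1$ is constant, it is
\[
\frac49+\frac{2}{9b^2\max(1,d^2)} .
\]
Nearly equal sample sizes cause a second effect, a bias that does not vanish when $n_2-n_1\ge2$ is fixed and $\rho f_1f_2\not\equiv0$ [Theorem \ref{near}]. Both effects occur for white noise and contradict Theorem 2.1 of \citet{PH}. Section 3 gives the corrected statements.

Several ideas come from elsewhere. Nonlinear functionals of a single periodogram were studied by \citet{FMS}, and \citet{DC} showed that their variance can depend on the discretization in frequency. A linear change of time moves spectral mass off the diagonal onto other lines, as in \citet{LR}. The use of the Balog--Szemer\'edi and Freiman theorems on the graph of a map follows \citet{Gowers}, and additive energy controls a variance in the pair correlation problem of \citet{ALL}. Our evaluation of the energy is a computation with carries, in the spirit of \citet{Holte}.

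\section{The test statistic}

Write $n=n_1$, $q=n_2/n\ge 1$, $[n]=\{1,\dots,n\}$ and $e(x)=e^{2\pi ix}$. All limits are taken along a sequence of sample sizes with $n\to\infty$ and $q\to Q<\infty$. For $j=1,2$ we observe
\begin{equation}\label{model}
X^{(j)}_t=\sum_{l\in\Z}\psi^{(j)}_lZ^{(j)}_{t-l},\quad t\in[n_j],
\qquad\text{where}\quad \sum_{l}|\psi_l^{(j)}|(1+|l|)^\kappa<\infty
\end{equation}
for some $\kappa\in(1/2,1]$. Each sequence $Z^{(j)}$ is i.i.d.\ standard normal, the two sequences are jointly Gaussian, and
\[
\E Z^{(1)}_tZ^{(2)}_u=\rho\,\one\{u=\tau(t)\}.
\]
The filters and $\rho\in[-1,1]$ are fixed. The clock $\tau:\Z\to\Z$ is strictly increasing, maps $[n]$ into $[n_2]$, and may depend on the sample sizes. Let
\[
\ell=\max_{j\in\Z}\#\{t\in[n]:\tau(t)-t=j\}
\]
be its longest stretch of constant offset. The clock of \citet{PH} is
\begin{equation}\label{PHclock}
\tau(t)=\lfloor qt\rfloor-\lfloor q-1\rfloor ,
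\end{equation}
and it has $\ell\le 1+n/(n_2-n_1)$ if $n_2>n_1$.

The spectral densities are $f_j=|\Psi_j|^2$ and the periodograms are $I_j=|J_j|^2$, where
\[
\Psi_j(\lambda)=\frac1{\sqrt{2\pi}}\sum_l\psi^{(j)}_le^{-il\lambda},\qquad
J_j(\lambda)=\frac1{\sqrt{2\pi n_j}}\sum_{t=1}^{n_j}X^{(j)}_te^{-it\lambda}.
\]
Put $\lambda_k=2\pi k/n$, fix a shift $s\in\{0,1\}$, and let $\K=\{k\ge1:k+s<n/2\}$. We study
\[
T_n=\frac1n\sum_{k\in\K}\Phi\bigl(I_1(\lambda_k),I_2(\lambda_{k+s})\bigr).
\]
The estimator $\hat D^2$ of \citet{PH} equals $T_n+O_P(1/n)$ for $s=1$ and $\Phi_0(x,y)=\frac12x^2+\frac12y^2-2xy$. We call a real function $\Phi$ \emph{admissible} in either of two cases:
\begin{itemize}
\item[(P)] $\Phi$ is a polynomial;
\item[(L)] $f_1,f_2>0$, $|\rho|<1$, and $\|\Phi\|_c^2:=\int_0^\infty\!\int_0^\infty\Phi(x,y)^2e^{-c(x+y)}dx\,dy<\infty$ for all $c>0$.
\end{itemize}
Let $E_1,E_2$ be independent standard exponential variables, and let $L_0=1$, $L_1(x)=1-x,\dots$ be the orthonormal Laguerre polynomials. The coefficients
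\[
\phi_{ij}(\lambda)=\E\bigl[\Phi(f_1(\lambda)E_1,f_2(\lambda)E_2)L_i(E_1)L_j(E_2)\bigr]
\]
are even and continuous. We write $\av g=\frac1{2\pi}\int_{-\pi}^\pi g$.

The clock enters through the Fourier transform of its graph and through measures on the two-dimensional torus,
\[
A(k,l)=\frac1n\sum_{t=1}^ne\Bigl(\frac{l\tau(t)-kt}{n}\Bigr),\qquad
\nu_m=\frac1n\sum_{k,l\in\Z_n}|A(k,l)|^{2m}\delta_{(\lambda_k,\lambda_l)},\quad m\ge1 ,
\]
where $\Z_n=\Z/n\Z$. By Parseval's identity $\nu_1$ is a probability measure, and $\nu_1\ge\nu_2\ge\cdots$. For a vector of length $2m$ put $\Delta x=x_1+\dots+x_m-x_{m+1}-\dots-x_{2m}$. Orthogonality of characters gives
\begin{equation}\label{fourier}
\int e^{i(h\lambda-h'\lambda')}d\nu_m(\lambda,\lambda')
=\frac{\#\{t\in[n]^{2m}:\Delta t\equiv h,\ \Delta\tau(t)\equiv h' \bmod n\}}{n^{2m-1}} .
\end{equation}
We denote the total mass of $\nu_m$ by $\En_m$, so that $\En_2$ is the additive energy. Finally, define
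\begin{align*}
\theta&=\tfrac12\av{\phi_{00}},\qquad
B_n=\frac1n\sum_{k\in\K}\sum_{m\ge1}\Bigl(\frac{\rho^2}{q}\Bigr)^m\phi_{mm}(\lambda_k)|A(k,k+s)|^{2m},\\
\sigma_0^2&=\frac12\sum_{(i,j)\ne(0,0)}\av{\phi_{ij}^2}+\sum_{m\ge1}S_m(Q)\av{\phi_{0m}^2},\qquad
S_m(Q)=\sum_{j\ge1}\Bigl(\frac{\sin\pi jQ}{\pi jQ}\Bigr)^{2m}.
\end{align*}

\begin{theorem}\label{clt}
Let $\Phi$ be admissible.
\begin{itemize}
\item[(a)] For every sequence of clocks, $T_n=\theta+B_n+O_P(n^{-1/2})$ and $B_n=O(\ell/n)$.
\item[(b)] If $\ell=o(n)$, then $\sqrt n(T_n-\theta-B_n)$ is asymptotically centred normal with the bounded variance
\begin{equation}\label{variance}
\sigma_n^2=\sigma_0^2+\sum_{m\ge1}\Bigl(\frac{\rho^2}{q}\Bigr)^m\int\phi_{m0}(\lambda)\phi_{0m}(\lambda')\,d\nu_m(\lambda,\lambda') .
\end{equation}
That is, its characteristic function at each $u$ equals $\exp(-u^2\sigma_n^2/2)+o(1)$.
\end{itemize}
\end{theorem}

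Thus $\sigma_0^2$ is the limit variance for independent series. We next determine when it remains correct under dependence. Call $\Phi$ a \emph{distance kernel} if it is symmetric, homogeneous of some degree $p\ge0$, not almost everywhere zero, and satisfies $\E\Phi(E_1,E_2)=0$. Examples are
\[
\Phi_0(x,y),\qquad \log^2(x/y)-\frac{\pi^2}3,\qquad \Bigl(\frac{x-y}{x+y}\Bigr)^2-\frac13 .
\]
A \emph{progression} of rank $K$ and volume $N_1\cdots N_K$ is a set $\{x_0+\sum_{i=1}^Kj_ix_i:0\le j_i<N_i\}$ with $x_i\in\Z^2$ and integer $j_i$.

\begin{theorem}\label{criterion}
Let $f_1=f_2>0$, $0<|\rho|<1$ and $\ell=o(\sqrt n)$, and let $\Phi$ be an admissible distance kernel. Then $\sigma_n^2\ge\sigma_0^2$, and the following are equivalent.
\begin{itemize}
\item[(i)] $\sqrt n\,T_n$ converges in distribution to $N(0,\sigma_0^2)$.
\item[(ii)] $\En_2\to0$.
\item[(iii)] For every $K$, the largest number of points $(t,\tau(t))$, $t\in[n]$, in a progression of rank at most $K$ and volume at most $Kn$ is $o(n)$.
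\end{itemize}
\end{theorem}

The criterion involves neither the kernel nor the spectral density. When it fails, the one-sided test of nominal level $\alpha<1/2$ calibrated by $\sigma_0$ has limiting size above $\alpha$ along a subsequence.

\begin{remark}
Curved and random clocks can have vanishing energy. By \eqref{integer} below it suffices to count relations in the integers. Write a solution of $t_1+t_2=t_3+t_4$ as $(t+x,t+y,t,t+x+y)$. If $\tau(t)=2t+\lfloor t^2/n\rfloor$ on $[n]$, then $\Delta\tau=0$ forces $|xy|<n$, so $\En_2=O(n^{-1}\log n)$. If the increments of $\tau$ are i.i.d.\ uniform on $\{1,2\}$ and $n_2=2n$, then $\Delta\tau$ is a difference of two independent sums of $\min(|x|,|y|)$ increments. The expected energy is then $O(n^{-1/2})$.
\end{remark}

We now evaluate the measures $\nu_m$ for the clock \eqref{PHclock}. Let $M_{2m}$ be the density of a sum of $2m$ independent uniform variables on $[-\frac12,\frac12]$, that is, the centred B-spline. Its discrete analogue is
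\[
\beta_N(z)=N^{1-2m}\,\#\{x\in\{0,\dots,N-1\}^{2m}:\Delta x=z\}.
\]
If $Q$ is rational, write $Q=a/b$ in lowest terms and $d=bn_2-an_1$. Every sequence of sample sizes has a subsequence of one of the following two types.

\begin{theorem}\label{beatty}
Let $\tau$ be the clock \eqref{PHclock} and let $m\ge1$.
\begin{itemize}
\item[(a)] If $Q$ is irrational, or if $Q$ is rational and $|d|\to\infty$, then $\nu_m$ converges weakly and the coefficients \eqref{fourier} tend to $M_{2m}(0)M_{2m}(Qh-h')$. In particular $\En_2\to4/9$.
\item[(b)] If $Q$ is rational and $d$ is constant, put $\mu=\max(1,|d|)$. Then $\nu_m$ converges weakly and the coefficients \eqref{fourier} tend to
\begin{equation}\label{resonant}
\sum_{\gamma\in\Z}\ \sum_{j\in b\Z}M_{2m}(\gamma)\,\beta_\mu(j\mu-\gamma)\,\beta_b(ah-bh'+j\mu-\gamma).
\end{equation}
In particular $\En_2\to1$ if $b=\mu=1$, and otherwise
\[
\En_2\to\frac49+\frac2{9b^2\mu^2}.
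\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{dichotomy}
Let $\tau$ be the clock \eqref{PHclock}, let $Q>1$, and let $\Phi$ be admissible. If $Q$ is irrational, $\sqrt n(T_n-\theta)$ has a normal limit that depends on the sample sizes only through $Q$.

Suppose instead that $Q$ is rational, $f_1=f_2=f>0$ and $0<|\rho|<1$. If $\Phi$ is a distance kernel and either $p=0$ or $f$ is constant, then there are sample sizes with $n_2/n_1\to Q$ along which $\sqrt n\,T_n$ has no limit law.
\end{corollary}

\section{Size and power of the test}

\subsection{The null distribution}

We now specialize to $\hat D^2$. Here $\theta=D^2$, and the remaining nonzero coefficients are
\[
\phi_{10}=2f_1(f_2-f_1),\quad\phi_{01}=2f_2(f_1-f_2),\quad
\phi_{20}=f_1^2,\quad\phi_{02}=f_2^2,\quad\phi_{11}=-2f_1f_2 .
\]
Together with Theorems \ref{clt} and \ref{beatty}, they give all limiting variances for the clock \eqref{PHclock} when $n_2-n_1\to\infty$, under the null hypothesis and under alternatives. For $f_1=f_2=f$,
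\begin{equation}\label{nullvar}
\sigma_n^2=(3+S_2(Q))\av{f^4}+\frac{\rho^4}{q^2}\int f(\lambda)^2f(\lambda')^2\,d\nu_2(\lambda,\lambda').
\end{equation}
For standard white noise and the clock \eqref{PHclock} we obtain, for example, the following limits.
\begin{center}
\begin{tabular}{l|ccc}
$n_2$ & $2n_1$ & $2n_1+2$ & $2n_1+\lfloor\sqrt{n_1}\rfloor$\\ \hline
$(2\pi)^4\lim\sigma_n^2$ & $3+\rho^4/4$ & $3+\rho^4/8$ & $3+\rho^4/9$
\end{tabular}
\end{center}
The value stated by \citet{PH} is $3+\rho^4$ in all three cases. Their tabulated simulations use $\rho=0$, where the only correction to the factor $3$ is $S_2(Q)\le1/90$.

The last term of \eqref{nullvar} can be bounded without knowing $\rho$ or the clock. Let $\hat v=\frac1{12n}\sum_{k\in\K}I_1(\lambda_k)^4$, and let $u_{1-\alpha}$ be the $(1-\alpha)$ quantile of $N(0,1)$.

\begin{theorem}\label{test}
Let $\alpha\le1/2$ and $f_1\not\equiv0$. For every $\rho$ and every sequence of clocks with $\ell=o(n)$, the test that rejects $f_1=f_2$ when
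\[
\sqrt n\,\hat D^2>u_{1-\alpha}\sqrt{(3+S_2(q)+q^{-2})\,\hat v}
\]
has asymptotic size at most $\alpha$ and is consistent against every fixed alternative.
\end{theorem}

By Theorem \ref{beatty}(b), the size $\alpha$ is attained for white noise with $|\rho|=1$, the clock \eqref{PHclock} and a fixed integer $q\ge2$.

\subsection{Nearly equal sample sizes}

For equal sample sizes, the shift $s=1$ removes the correlation between the two ordinates in the product term of $\hat D^2$. Two additional observations are enough to bring it back.

\begin{theorem}\label{near}
Let $\tau$ be the clock \eqref{PHclock} and let $r=n_2-n_1$.
\begin{itemize}
\item[(a)] If $r\ge2$ is fixed, then
\[
\hat D^2\xrightarrow{P}D^2-\frac{\rho^2}{\pi}\int_0^\pi f_1f_2H_r\,d\lambda,\qquad
H_r(\lambda)=\frac{\sin^2(\pi/r)\,\sin^2(r\lambda/2)}{\pi^2\sin^2(\lambda/2+\pi/r)} .
\]
\item[(b)] If $r\to\infty$ and $r=o(n)$, then the bias term of $\hat D^2$ satisfies
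\[
rB_n\to-\frac{2\rho^2}{\pi}f_1(0)f_2(0)\int_\pi^\infty\frac{\sin^2x}{x^2}\,dx .
\]
Hence, if $\rho f_1(0)f_2(0)\ne0$, it is $o(n^{-1/2})$ if and only if $r/\sqrt n\to\infty$.
\end{itemize}
\end{theorem}

For $r=2$ and white noises with variances $1$ and $v$, the limit in (a) is
\[
\frac1{4\pi^2}\Bigl\{\frac{(1-v)^2}{2}-\frac{2\rho^2v}{\pi^2}\Bigr\}.
\]
It is negative for $\rho=0.8$ and $v=1.5$. Against this fixed alternative, every test that rejects only for positive values of $\hat D^2$ has power tending to zero.

\begin{remark}\label{equal}
In the remaining cases $r=0$ and $r=1$, the conclusion of Theorem \ref{clt}(b) holds for $\hat D^2$ with $\sqrt nB_n\to0$. The null variance tends to $(3+\rho^4)\av{f^4}$, as stated by \citet{PH}.
\end{remark}

\section{Appendix: Technical details}

Constants $c,C>0$ do not depend on $n$ or on the clock. Congruences are modulo $n$.

\begin{lemma}\label{count}
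With all sums over $\Z_n$, uniformly in the free indices and in the signs $\epsilon,\epsilon'$,
\begin{align}
\sum_k|A(k,l)|^2&=1,&\sum_l|A(k,l)|^2&\le C,\label{c1}\\
\sum_k|A(k,k+j)|^2&\le C\ell,&\sum_k|A(k,j-k)|^2&\le C,\label{c2}\\
\sum_{k,l}|A(k,l)A(k,-l)|^2&\le C,&
\sum_{k,l}|A(k,\epsilon(l+s))A(l,\epsilon'(k+s))|^2&\le C\ell.\label{c3}
\end{align}
\end{lemma}

\noindent{\bf Proof:}
The first identity is Parseval's. In the other sums we expand the squares and sum over the frequencies. Write $\tau_i=\tau(t_i)$. The three single sums are at most $n^{-1}$ times the number of pairs in $[n]^2$ with
\[
\tau_1\equiv\tau_2,\qquad \tau_1-t_1\equiv\tau_2-t_2,\qquad \tau_1+t_1\equiv\tau_2+t_2,
\]
respectively. Since $q$ is bounded, each congruence splits into boundedly many equations. For given $t_2$, these equations have at most $1$, $\ell$ and $1$ solutions, respectively.

The two double sums are at most $n^{-2}$ times the number of solutions in $[n]^4$ of
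\[
\begin{cases}t_1-t_2\equiv t_4-t_3\\ \tau_1-\tau_2\equiv\tau_3-\tau_4\end{cases}
\qquad\text{and}\qquad
\begin{cases}t_1-t_2\equiv\epsilon'(\tau_3-\tau_4)\\ t_3-t_4\equiv\epsilon(\tau_1-\tau_2).\end{cases}
\]
Fix $t_2,t_4$ and split into equations again. The first system prescribes $t_1+t_3$ and $\tau_1-\tau_3$, so by monotonicity it has at most one solution. Two solutions of the second system satisfy
\[
|t_1-t_1'|=|\tau_3-\tau_3'|\ge|t_3-t_3'|=|\tau_1-\tau_1'|\ge|t_1-t_1'| .
\]
Equality holds throughout, so $\tau_1-t_1=\tau_1'-t_1'$. There are at most $\ell$ such $t_1$, and $t_1$ determines $t_3$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{clt}:}
\emph{Step 1: Gaussian structure.} For $k\in\K$ put
\[
\xi_k=n^{-1/2}\sum_{t=1}^{n}Z_t^{(1)}e^{-it\lambda_k},\qquad
\eta_k=n_2^{-1/2}\sum_{t=1}^{n_2}Z_t^{(2)}e^{-it\lambda_{k+s}} .
\]
The $\xi_k$ are independent standard complex normal variables, and
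\begin{equation}\label{cov}
\begin{aligned}
\E\eta_k\bar\eta_l&=\chi(k-l),&\E\eta_k\eta_l&=\chi(k+l+2s),\\
\E\xi_k\bar\eta_l&=\rho q^{-1/2}A(k,l+s),\quad&\E\xi_k\eta_l&=\rho q^{-1/2}A(k,-l-s),
\end{aligned}
\end{equation}
where $\chi(j)=n_2^{-1}\sum_{t=1}^{n_2}e(-jt/n)$. For $j\not\equiv0$,
\begin{equation}\label{chi}
|\chi(j)|=\frac{|\sin\pi jq|}{n_2|\sin(\pi j/n)|}\le\frac1{2\dist(j,n\Z)} .
\end{equation}
Regard
\[
V_k=(J_1(\lambda_k),J_2(\lambda_{k+s})),\qquad
\tilde V_k=(\Psi_1(\lambda_k)\xi_k,\Psi_2(\lambda_k)\eta_k)
\]
as vectors in $\mathbb R^4$. Then $T_n=n^{-1}\sum_kG(V_k)$ with the even function $G(\zeta_1,\zeta_2)=\Phi(|\zeta_1|^2,|\zeta_2|^2)$.

Shifting a range of summation by $l$ changes at most $2|l|$ terms, and $\Psi_j$ is H\"older of order $\kappa$. Hence \eqref{model} gives $\E|V_k-\tilde V_k|^2\le C/n$. Let $\Sigma$ and $\tilde\Sigma$ be the covariance matrices of $(V_k)_{k\in\K}$ and $(\tilde V_k)_{k\in\K}$, with $4\times4$ blocks $\Sigma_{kl}$ and $\tilde\Sigma_{kl}$. The spectral densities are bounded, and the matrix $(n_j^{-1/2}e^{-it\lambda_k})_{k\in[n],t\in[n_j]}$ has squared operator norm $\lceil n_j/n\rceil n/n_j\le2$. Therefore
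\begin{equation}\label{norms}
\|\Sigma\|+\|\tilde\Sigma\|\le C,\qquad
\|\Sigma-\tilde\Sigma\|_F\le C,\qquad
\|\Sigma_{kk}-\tilde\Sigma_{kk}\|\le Cn^{-1/2}.
\end{equation}
For the Frobenius norm we used $\|\Sigma-\tilde\Sigma\|_F\le(\|\Sigma\|^{1/2}+\|\tilde\Sigma\|^{1/2})(\sum_k\E|V_k-\tilde V_k|^2)^{1/2}$.

In case (L), the eigenvalues of $\Sigma_{kk}$ are also bounded away from zero for large $n$. Indeed, the real covariance matrices of $\xi_k$ and of $\eta_k$ have eigenvalues at least $1/4$ by \eqref{chi}, and the canonical correlations between the two are at most $|\rho|<1$.

We shall use the classical Hille--Hardy formula. If $\zeta,\zeta'$ are jointly Gaussian standard complex normal variables with $\E\zeta\bar\zeta'=z$ and $\E\zeta\zeta'=0$, or with these two moments exchanged, then
\begin{equation}\label{HH}
\E L_i(|\zeta|^2)L_j(|\zeta'|^2)=\one\{i=j\}\,|z|^{2i}.
\end{equation}

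\emph{Step 2: the mean.} For a centred Gaussian vector $(\zeta_1,\zeta_2)$ write $\E G(\zeta_1,\zeta_2)=F(u,v,w)$, where
\[
u=\E|\zeta_1|^2,\qquad v=\E|\zeta_2|^2,\qquad w=(\E\zeta_1^2,\E\zeta_2^2,\E\zeta_1\zeta_2,\E\zeta_1\bar\zeta_2).
\]
In case (P), $F$ is a polynomial. In case (L), it is smooth on positive definite covariance matrices, and all matrices used below lie in a fixed compact convex set of these. Since $G$ is invariant under separate rotations of $\zeta_1$ and $\zeta_2$, we have $\nabla_wF(u,v,0)=0$. Hence $|\nabla_wF|\le C|w|$.

Let $(u_k,v_k,w_k)$ belong to $V_k$. The autocovariances are absolutely summable against $|h|^\kappa$, so $u_k=f_1(\lambda_k)+O(n^{-\kappa})$ and $v_k=f_2(\lambda_k)+O(n^{-\kappa})$. Let $w_k^*$ be the vector $w$ of $\tilde V_k$ with its first three entries replaced by zero. By \eqref{c2}, \eqref{chi} and \eqref{norms},
\[
\sum_k|w_k-w_k^*|^2\le C,\qquad\sum_k|w_k^*|^2\le C\ell .
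\]
Moreover,
\[
|\E G(V_k)-F(f_1(\lambda_k),f_2(\lambda_k),w_k^*)|\le Cn^{-\kappa}+C|w_k-w_k^*|(|w_k|+|w_k^*|),
\]
and \eqref{HH} gives
\[
F(f_1(\lambda_k),f_2(\lambda_k),w_k^*)=\sum_{m\ge0}(\rho^2/q)^m\phi_{mm}(\lambda_k)|A(k,k+s)|^{2m}.
\]
The function $\phi_{00}=F(f_1,f_2,0)$ is H\"older of order $\kappa$. Summing over $k$ and applying the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{mean}
\E T_n=\theta+B_n+O\bigl(n^{-\kappa}+\sqrt\ell/n\bigr).
\end{equation}
The bound $B_n=O(\ell/n)$ follows from \eqref{c2}.

\emph{Step 3: the variance for polynomial $\Phi$.} By Isserlis' formula, $\Cov(G(V_k),G(V_l))$ is a fixed polynomial in the entries of $\Sigma_{kk}$, $\Sigma_{ll}$ and $\Sigma_{kl}$. Since $G$ is even, each monomial has even degree at least two in $\Sigma_{kl}$. Thus $\Var(\sqrt nT_n)\le Cn^{-1}\|\Sigma\|_F^2\le C$ for every clock. By \eqref{norms} and the Cauchy--Schwarz inequality, replacing $V$ by $\tilde V$ changes this variance by $O(n^{-1/2})$.

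Now let $\ell=o(n)$, and view $\Cov(G(\tilde V_k),G(\tilde V_l))$ as a polynomial in the moments \eqref{cov} and their conjugates. Its coefficients are bounded. The moments within one index satisfy
\[
\sum_k\omega_k^2\le C\ell,\qquad \omega_k:=|\E\xi_k\bar\eta_k|+|\E\xi_k\eta_k|+|\E\eta_k^2| .
\]
For $k\ne l$ there are six moments that link the two indices:
\[
z_1=\E\eta_k\bar\eta_l,\quad z_2=\E\eta_k\eta_l,\quad z_3=\E\xi_k\bar\eta_l,\quad
z_4=\E\xi_k\eta_l,\quad z_5=\E\xi_l\bar\eta_k,\quad z_6=\E\xi_l\eta_k .
\]
Put $|z|^2=\sum_i|z_i|^2$. By \eqref{c1} and \eqref{chi}, its sum over $k$ for fixed $l$, or over $l$ for fixed $k$, is bounded. The monomials that contain one of the moments in $\omega_k$ or $\omega_l$ therefore sum to at most $C\sum_k\omega_k\le C\sqrt{n\ell}=o(n)$, and we discard them.

In a remaining Isserlis pairing, each of $\xi_k,\eta_k,\xi_l,\eta_l$ supplies equally many conjugated and unconjugated factors to the linking pairs. Hence the only monomials of degree two are the $|z_i|^2$. A monomial that involves two different moments $z_i,z_j$ has degree at least four, and so is at most $C|z_iz_j||z|^2$.

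Each integer $j$ has at most $\dist(j,n\Z)$ representations as $k+l+2s$ with $k,l\in\K$. Thus $\sum_{k,l}|z_2|^2\le C\log n$. For distinct $i,j$, both different from $2$, we have
\[
\sum_{k\ne l}|z_iz_j|^2\le C\ell .
\]
This follows from \eqref{c2} and \eqref{chi} if one index is $1$, and from \eqref{c3} otherwise. By the Cauchy--Schwarz inequality, the mixed monomials and those containing $z_2$ sum to $O(\sqrt{n(\ell+\log n)})=o(n)$.

What is left is the sum over $i\ne2$ of the covariance that we would obtain if $z_i$ were the only nonzero link. By \eqref{HH}, this sum is
\[
\sum_{m\ge1}\Bigl\{\phi_{0m}(\lambda_k)\phi_{0m}(\lambda_l)|z_1|^{2m}
+\phi_{m0}(\lambda_k)\phi_{0m}(\lambda_l)\sum_{i=3,4}|z_i|^{2m}
+\phi_{m0}(\lambda_l)\phi_{0m}(\lambda_k)\sum_{i=5,6}|z_i|^{2m}\Bigr\}.
\]
For $k=l$ the covariance is $\sum_{(i,j)\ne(0,0)}\phi_{ij}(\lambda_k)^2+O(\omega_k)$.

We sum over $k,l\in\K$ and divide by $n$. The diagonal terms and the terms with $z_1$ tend to $\sigma_0^2$, by \eqref{chi} and dominated convergence. Since $|A(-k,-l)|=|A(k,l)|$, the terms with $z_3,\dots,z_6$ give the four quadrants of the sum that defines $\int\phi_{m0}\phi_{0m}\,d\nu_m$. The missing rows and columns contribute $O(1/n)$ by \eqref{c1}, and the missing terms $k=l$ contribute $O(\ell/n)$ by \eqref{c2}. The shift by $s$ costs $o(1)$ by continuity. Hence $\Var(\sqrt nT_n)=\sigma_n^2+o(1)$.

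\emph{Step 4: normality for polynomial $\Phi$.} We use Theorem 2.2 of \citet{Chatterjee}. Let $V\sim N(0,\Sigma)$, let $g$ be twice continuously differentiable, and let $g(V)$ have a finite fourth moment and variance $\sigma^2>0$. The theorem bounds the total variation distance between $g(V)$ and the normal law with the same mean and variance by
\[
2\sqrt5\,\sigma^{-2}\|\Sigma\|^{3/2}\bigl(\E|\nabla g(V)|^4\bigr)^{1/4}\bigl(\E\|\nabla^2g(V)\|^4\bigr)^{1/4}.
\]
For $g=n^{-1/2}\sum_kG(V_k)$ the first expectation is bounded. The Hessian is block diagonal, so the second is at most $n^{-2}\sum_k\E\|\nabla^2G(V_k)\|^4=O(1/n)$. This gives normality along every subsequence on which the variance has a positive limit. A zero limit is covered by Chebyshev's inequality. With \eqref{mean}, the theorem follows in case (P).

\emph{Step 5: case (L).} By Step 1, the density of $V_k$ is at most $Ce^{-c|\cdot|^2}$, so $\E G(V_k)^2\le C\|\Phi\|_c^2$. The canonical correlations of $V_k$ and $V_l$ are at most $C\|\Sigma_{kl}\|$. In canonical coordinates, the Hermite expansion of the even function $G$ has no linear term. Mehler's formula therefore gives, as in \citet{Arcones},
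\[
|\Cov(G(V_k),G(V_l))|\le C\|\Sigma_{kl}\|^2\|\Phi\|_c^2,
\qquad\text{and so}\qquad \Var(\sqrt nT_n)\le C\|\Phi\|_c^2 .
\]
With \eqref{mean} this proves (a).

For small $c$ we also have $\sup_\lambda\sum_{i,j}\phi_{ij}(\lambda)^2\le C\|\Phi\|_c^2$. Since $\nu_m\le\nu_1$, the expression \eqref{variance} is a quadratic form in $\Phi$ that is continuous for $\|\cdot\|_c$, uniformly in $n$. Polynomials are dense for this norm. So the normal approximation of $\sqrt n(T_n-\E T_n)$ extends from polynomials to $\Phi$, and \eqref{mean} gives (b). \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{criterion}:}
Write $f=f_1=f_2$. By symmetry and homogeneity, $\phi_{m0}=\phi_{0m}=c_mf^p$ with $c_m=\E[\Phi(E_1,E_2)L_m(E_1)]$. We have $c_0=0$, so $\theta=0$. The sum $R=E_1+E_2$ is independent of $E_1/R$, and $\Phi(E_1,E_2)=R^p\Phi(E_1/R,E_2/R)$. Hence $\E[R\,\Phi(E_1,E_2)]=0$, and symmetry gives $c_1=0$.

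If all $c_m$ vanished, then for almost every $x>0$ we would have
\[
0=\E\Phi(x,E_2)=x^{p+1}\int_0^\infty\Phi(1,y)e^{-xy}\,dy .
\]
Uniqueness of Laplace transforms would give $\Phi=0$ almost everywhere. So $c_{m_0}\ne0$ for some $m_0\ge2$.

Every term of the sum in \eqref{variance} is nonnegative. For $m\ge2$ we have $\En_2^{m-1}\le\En_m\le\En_2$, where the first inequality is Jensen's for the probability measure $\nu_1$. Thus
\[
c\,\En_2^{m_0-1}\le\sigma_n^2-\sigma_0^2\le C\,\En_2 .
\]
Since $\sqrt nB_n\to0$, Theorem \ref{clt} shows that (i) and (ii) are equivalent.

Let $\Gamma=\{(t,\tau(t)):t\in[n]\}$, and let $N(v)$ count the solutions of $x_1+x_2-x_3-x_4=v$ in $\Gamma^4$. The Cauchy--Schwarz inequality gives $N(v)\le N(0)$, and only boundedly many $v\in n\Z^2$ can occur. Therefore
\begin{equation}\label{integer}
N(0)\le n^3\En_2\le CN(0).
\end{equation}
The Balog--Szemer\'edi--Gowers theorem and Freiman's theorem together state the following [\citet{TV}, Chapters 2 and 5]. For every $\delta>0$ there is a $K$ such that each finite $\Gamma\subset\Z^2$ with $N(0)\ge\delta|\Gamma|^3$ has at least $|\Gamma|/K$ points in a progression of rank at most $K$ and volume at most $K|\Gamma|$. So (iii) implies (ii).

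Conversely, if $\Gamma'\subset\Gamma$ lies in a progression of rank at most $K$ and volume at most $Kn$, then $|\Gamma'+\Gamma'|\le2^KKn$. The Cauchy--Schwarz inequality gives $N(0)\ge|\Gamma'|^4/(2^KKn)$, so (ii) implies (iii). \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{beatty}:}
The measures have mass at most one, so it suffices to find the limits of \eqref{fourier}. Draw $t_1,\dots,t_{2m-1}$ independently and uniformly from $[n]$. Put $U_i=t_i/n$ and $Y_i=\{qt_i\}$, where braces denote the fractional part. Let $\Delta'$ denote $\Delta$ without its last term.

There is exactly one $t_{2m}\in[n]$ such that $\Delta t=h+\epsilon n$ for an integer $\epsilon$. Outside an event of probability $O(1/n)$, $\epsilon=\lfloor\Delta'U\rfloor$. The number $\Delta\tau(t)=\epsilon n_2+qh-\Delta'Y+\{qt_{2m}\}$ is an integer, so it equals $\epsilon n_2-\delta$ with $\delta=\lfloor\Delta'Y-qh\rfloor$. Thus \eqref{fourier} is the probability that
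\begin{equation}\label{event}
\epsilon n_2-\delta\equiv h' .
\end{equation}
Both $\epsilon$ and $\delta$ are bounded.

(a) For fixed integers $(j,k)\ne(0,0)$, the relation $j+kn_2\equiv0$ fails for all large $n$. Otherwise $k\ne0$, and $kn_2+j=k'n_1$ with a fixed $k'$ along a subsequence. Then $Q=k'/k$ and $d=-jb/k$ along that subsequence, contrary to the assumption.

It follows that \eqref{event} eventually means $\epsilon=0$ and $\delta=-h'$. Also $\E e(jU_1+kY_1)=\one\{j+kn_2\equiv0\}\to0$, so $(U_1,Y_1)$ converges to the uniform law on the unit square. For independent uniform $W_i$ on $[0,1]$ and real $x$,
\[
P(\lfloor\Delta'W-x\rfloor=0)=M_{2m}(x).
\]
The limit of \eqref{fourier} is therefore $M_{2m}(0)M_{2m}(Qh-h')$. Finally, $M_4(0)=2/3$.

(b) Now $n_2=(an+d)/b$. For large $n$, \eqref{event} therefore means
\begin{equation}\label{event2}
\epsilon\in b\Z\qquad\text{and}\qquad b\delta=\epsilon d-bh' .
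\end{equation}
We have $Y_i=\{(at_i+dU_i)/b\}$. The variable $U_i$ and the residue of $at_i$ modulo $b$ are asymptotically independent and uniform.

Suppose that $d>0$. With $W_i=\{dU_i\}$, the limit law of $(U_i,Y_i)$ can be written as
\[
U_i=\frac{W_i+R_i}{\mu},\qquad Y_i=\frac{W_i+R_i'}{b},
\]
where $W_i,R_i,R_i'$ are independent and uniform on $[0,1]$, $\{0,\dots,\mu-1\}$ and $\{0,\dots,b-1\}$. Under this law $\Delta'U$ and $\Delta'Y$ have densities, so we may pass to the limit inside the integer parts.

The carry $\gamma=\lfloor\Delta'W\rfloor$ has probabilities $M_{2m}(\gamma)$. Given $\gamma$, the variables
\[
\epsilon=\Bigl\lfloor\frac{\Delta'R+\gamma}{\mu}\Bigr\rfloor,\qquad
\delta=\Bigl\lfloor\frac{\Delta'R'+\gamma-ah}{b}\Bigr\rfloor
\]
are independent, with
\[
P(\epsilon=j\mid\gamma)=\beta_\mu(j\mu-\gamma),\qquad P(\delta=k\mid\gamma)=\beta_b(bk+ah-\gamma).
\]
Inserting \eqref{event2} gives \eqref{resonant}.

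For $d<0$, apply the same representation to $1-U_i$. This changes the signs of both $\epsilon$ and $d$, and so leaves \eqref{event2} unchanged. For $d=0$ we have $q=a/b$ exactly, and $Y_i$ takes values in $\{0,1/b,\dots,(b-1)/b\}$. It is asymptotically uniform and independent of $U_i$. The limit is then $\beta_b(ah-bh')\sum_{j\in b\Z}M_{2m}(j)$. This is \eqref{resonant} with $\mu=1$, because $\beta_1(z)=\one\{z=0\}$.

For $m=2$ we have $M_4(0)=2/3$, $M_4(\pm1)=1/6$ and
\[
\beta_N(0)=\frac23+\frac1{3N^2},\qquad\beta_N(\pm1)=\frac23-\frac2{3N^2}.
\]
At $h=h'=0$, the terms with $j=0$ in \eqref{resonant} sum to
\[
\tfrac23\beta_\mu(0)\beta_b(0)+\tfrac13\beta_\mu(1)\beta_b(1)=\frac49+\frac2{9b^2\mu^2}.
\]
Since $\beta_\mu(z)=0$ for $|z|>2\mu-2$, any other nonzero term has $|j|=1$. This forces $b=1$, then $\gamma=j\mu$, and so $\mu=1$. In that case the additional terms sum to $1/3$. \hfill$\Box$

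\bigskip
\noindent{\bf Proof of Corollary \ref{dichotomy}:}
For $Q>1$ we have $\ell=O(1)$, so $\sqrt nB_n\to0$. The sum in \eqref{variance} is finite in case (P) and dominated by a geometric series in case (L). Hence $\sigma_n^2$ converges in each case of Theorem \ref{beatty}, which proves the first assertion.

For the second, $f^p$ is constant, and the proof of Theorem \ref{criterion} gives
\[
\sigma_n^2-\sigma_0^2=f^{2p}\sum_{m\ge2}c_m^2(\rho^2/q)^m\En_m,
\]
with some $c_m\ne0$. If $|d|\to\infty$, then $\En_m\to M_{2m}(0)^2$. If $d=0$, its limit is at least $M_{2m}(0)\beta_b(0)$.

Writing a uniform variable as $(W+R')/b$, as above, shows that $M_{2m}(0)=\sum_\gamma M_{2m}(\gamma)\beta_b(-\gamma)$. The weights $M_{2m}(\gamma)$ sum to one, and $M_{2m}(1)>0$ for $m\ge2$. Being the autocorrelation of a nonzero finitely supported sequence, $\beta_b$ has a strict maximum at zero. Thus $\beta_b(0)>M_{2m}(0)$ for $m\ge2$, and the two limit variances differ. Alternating between the two types of sample sizes proves the claim. \hfill$\Box$

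\bigskip
\noindent{\bf Proof of Theorem \ref{test}:}
By \eqref{c1}, the second marginal of $\nu_1$ is uniform on the grid. For the first marginal, fix $h\ne0$ and use \eqref{fourier} with $m=1$ and $h'=0$. Apart from $|h|$ pairs that wrap around, each pair counted there has $|\tau(t+h)-\tau(t)|\ge n$. These differences sum to at most $|h|n_2$, so the Fourier coefficient is $O(1/n)$. Both marginals therefore tend to the uniform law. Since $\nu_2\le\nu_1$,
\[
\int f(\lambda)^2f(\lambda')^2d\nu_2\le\frac12\int\bigl(f(\lambda)^4+f(\lambda')^4\bigr)d\nu_1\to\av{f^4}.
\]
Theorem \ref{clt}(a) with $\Phi=x^4/12$ gives $\hat v\xrightarrow{P}\av{f_1^4}$. For $\Phi_0$ we have $B_n\le0$, so the size bound follows from Theorem \ref{clt}(b) and \eqref{nullvar}. Under a fixed alternative, $\hat D^2\xrightarrow{P}D^2>0$ by Theorem \ref{clt}(a). \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{near} and Remark \ref{equal}:}
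For $2\le r<n$ we have $\tau(t)-t=\lfloor rt/n\rfloor$, so
\[
A(k,k+1)=\sum_{j=0}^ra_je^{ij\lambda_{k+1}},\qquad
a_j=\frac1n\sum_{t\in[n]:\,\lfloor rt/n\rfloor=j}e(t/n).
\]
Up to $O(1/n)$, the coefficient $a_j$ equals $\int_{j/r}^{(j+1)/r}e(x)\,dx$ for $j<r$ and zero for $j=r$. With these values the sum is geometric and has squared modulus $H_r(\lambda_{k+1})$. By Parseval's identity on $\Z_n$, its mean square is at most $1/r$, and the mean square of the error is $O(r/n^2)$. Consequently
\[
B_n=-\frac{2\rho^2}{qn}\sum_{k\in\K}f_1(\lambda_k)f_2(\lambda_k)H_r(\lambda_{k+1})+O(1/n).
\]
For fixed $r$ this is a Riemann sum, and Theorem \ref{clt}(a) gives part (a).

For part (b) put $x=r\lambda_{k+1}/2+\pi$. These points have mesh $\pi r/n\to0$, and
\[
H_r(\lambda_{k+1})=\frac{\sin^2(\pi/r)\sin^2x}{\pi^2\sin^2(x/r)} .
\]
This expression tends to $x^{-2}\sin^2x$ locally uniformly. For $r\ge4$ it is at most $Cx^{-2}$, because $x/r\le3\pi/4$. Dominated convergence gives the limit of $rB_n$.

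Finally let $r\le1$. Then $A(k,l)=\one\{k\equiv l\}+O(1/n)$, and $\chi(j)=O(1/n)$ for $j\not\equiv0$. Since $s=1$, every sum over $\K$ that was bounded by $C\ell$ in Steps 2 and 3 is now $O(1)$. The proof of Theorem \ref{clt} therefore applies with $\ell$ replaced by $1$. The measure $\nu_2$ tends to the uniform law on the diagonal and $S_2(1)=0$, so \eqref{nullvar} gives the variance in Remark \ref{equal}. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem[Aistleitner et al.(2017)]{ALL}
Aistleitner, C., Larcher, G. and Lewko, M. (2017). Additive energy and the Hausdorff dimension of the exceptional set in metric pair correlation problems. \emph{Israel J. Math.}, 222:463--485.

\bibitem[Arcones(1994)]{Arcones}
Arcones, M. A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. \emph{Ann. Probab.}, 22:2242--2274.

\bibitem[Caiado et al.(2009)]{CCP}
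Caiado, J., Crato, N. and Pe\~na, D. (2009). Comparison of times series with unequal length in the frequency domain. \emph{Comm. Statist. Simulation Comput.}, 38:527--540.

\bibitem[Chatterjee(2009)]{Chatterjee}
Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields}, 143:1--40.

\bibitem[Coates and Diggle(1986)]{CD}
Coates, D. S. and Diggle, P. J. (1986). Tests for comparing two estimated spectral densities. \emph{J. Time Ser. Anal.}, 7:7--20.

\bibitem[Deo and Chen(2000)]{DC}
Deo, R. S. and Chen, W. W. (2000). On the integral of the squared periodogram. \emph{Stochastic Process. Appl.}, 85:159--176.

\bibitem[Dette et al.(2011)]{DKV}
Dette, H., Kinsvater, T. and Vetter, M. (2011). Testing non-parametric hypotheses for stationary processes by estimating minimal distances. \emph{J. Time Ser. Anal.}, 32:447--461.

\bibitem[Fa\"y et al.(2002)]{FMS}
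Fa\"y, G., Moulines, E. and Soulier, P. (2002). Nonlinear functionals of the periodogram. \emph{J. Time Ser. Anal.}, 23:523--553.

\bibitem[Gowers(1998)]{Gowers}
Gowers, W. T. (1998). A new proof of Szemer\'edi's theorem for arithmetic progressions of length four. \emph{Geom. Funct. Anal.}, 8:529--551.

\bibitem[Holte(1997)]{Holte}
Holte, J. M. (1997). Carries, combinatorics, and an amazing matrix. \emph{Amer. Math. Monthly}, 104:138--149.

\bibitem[Jentsch and Pauly(2012)]{JP}
Jentsch, C. and Pauly, M. (2012). A note on using periodogram-based distances for comparing spectral densities. \emph{Statist. Probab. Lett.}, 82:158--164.

\bibitem[Lii and Rosenblatt(2002)]{LR}
Lii, K.-S. and Rosenblatt, M. (2002). Spectral analysis for harmonizable processes. \emph{Ann. Statist.}, 30:258--297.

\bibitem[Nadin et al.(2026)]{NKE}
Nadin, I., Krivobokova, T. and Enikeeva, F. (2026). Nonparametric two sample test of spectral densities. arXiv:2602.10774.

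\bibitem[Preu{\ss} and Hildebrandt(2012)]{PH}
Preu{\ss}, P. and Hildebrandt, T. (2012). Comparing spectral densities of stationary time series with unequal sample sizes. arXiv:1207.5659.

\bibitem[Tao and Vu(2006)]{TV}
Tao, T. and Vu, V. H. (2006). \emph{Additive Combinatorics}. Cambridge University Press.

\end{thebibliography}

\end{document}
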